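# Non-Singular Adversarial Robustness of Neural Networks Is Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is non-singularly robust if its prediction survives simultaneous perturbations of its input and its weights. Existing methods for training such networks have no guarantee of finding one, and the analogous task for input perturbations alone is cryptographically hard. We prove that the joint task is tractable. Fix a weight radius $\epsilon$ and any distribution whose perturbed inputs have mean intensity bounded below. In polynomial time we train a ReLU network that competes with the best jointly robust network of a given first-layer width, whatever its depth or activation. For two classes, its robust error exceeds the optimum by an arbitrarily small amount, under arbitrary label noise and at the same input radius. One version keeps almost the full weight radius in the first layer. A second has one hidden layer and tolerates radius $\Omega(\epsilon^2)$ in all layers. The exponent $\Theta(1/\epsilon^2)$ in the running time of the first version is optimal. The square in the second cannot be improved, under the same hypothesis, by networks of any size.

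**Index Terms:** non-singular adversarial robustness, weight perturbation, robust training, agnostic learning, neural network

## 1. Introduction

Tsai, Hsu, Yu and Chen [1] observed that a network trained against input perturbations can remain fragile under weight perturbations, and conversely. They called robustness to both at once *non-singular*. They bounded the change in class margin under a joint attack, used the bound as a regularizer, and reported gains on MNIST. This leaves the central question about training unanswered: *if some network is jointly robust on the data, can an efficient algorithm find one?*

For input robustness alone the answer is no. On Boolean inputs, any circuit preceded by rounding is robust at every $\ell_\infty$ radius below $1/2$, and circuits cannot be learned under standard cryptographic assumptions [6].

We show that weight robustness changes the answer. A network that tolerates perturbations of its first layer can use only a coarse description of its input. A random hash of logarithmic length captures this description without knowledge of the network. Once the hash is fixed, robust training becomes a linear program. The contributions are as follows.

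- We give a polynomial-time agnostic training algorithm that competes with jointly robust networks of every depth. It loses no input radius and an arbitrarily small amount of first-layer weight radius (Theorem 1).
- We convert any such network into a one-hidden-layer network of polynomial width that is robust in all layers. This gives polynomial-time training against the full joint attack (Theorem 2).
- We prove lower bounds for the running time, the all-layer radius and the multi-class error (Theorem 3).

## 2. Related Works

Margin and generalization bounds under weight perturbation appear in [1, 2], and certificates in [5]. Adversarial training [3] was combined with weight perturbation in [4]. None of these works shows that training approaches the best achievable joint robust error.

Optimal statistical rates for robust learning are known [9], but the task can be computationally hard even when standard learning is easy [7, 8]. Efficient distribution-free learners exist for halfspaces [10] and, with a loss in radius, for quadratic thresholds [12]. The closest guarantee to ours is that of Diakonikolas, Kane and Manurangsi [11], who agnostically learn a single robust halfspace with a small loss in radius. Other agnostic robust learners rely on low-degree polynomial approximation [13, 14]. We know of no earlier polynomial-time guarantee that competes with robust networks of arbitrary depth on general distributions.

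Random projection is a standard tool for learning with a margin [15, 16]. For intersections of $n$ halfspaces with constant margin, Goel and Klivans [17] obtain polynomial time in the noiseless case. Chandrasekaran et al. [18] obtain the optimal agnostic error in quasi-polynomial time, under a weaker margin condition than ours. These results bound the error of the output on unperturbed inputs only.

We borrow several tools. The hash is Charikar's [19], and its analysis follows one-bit estimation [20]. Removing conflicting examples by vertex cover appears in [21, 22], and the factor $2-2/K$ goes back to Hochbaum [23]. Lemma 3 uses an energy-increment argument in the style of Frieze and Kannan [24].

## 3. Main Results

Section 3.1 fixes the model. Section 3.2 explains the idea on a simple case and states the two training theorems. Section 3.3 gives the convex loss behind them.

### 3.1. Notations and Preliminary

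Inputs lie in $[0,1]^d$ and labels in $[K]$, with $K\ge2$. We write $\langle \mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/d$ and $|\mathbf v|^2=\langle\mathbf v,\mathbf v\rangle$. The all-ones vector is $\mathbf 1$, the ReLU is $\rho$, and $C$ denotes a large absolute constant.

Fix any input radius $\epsilon_x\ge0$. The perturbations of $\mathbf x$ form the box

$$\mathbb B(\mathbf x)=\{\hat{\mathbf x}\in[0,1]^d:\|\hat{\mathbf x}-\mathbf x\|_\infty\le\epsilon_x\},$$

with lower corner $\mathbf l(\mathbf x)$ and upper corner $\mathbf r(\mathbf x)$. We call $\mathbf x$ *$\kappa$-dense* if $\langle\mathbf 1,\mathbf l(\mathbf x)\rangle\ge\kappa$. For images, this says that the attack cannot make the image almost black. Our only assumption on the distribution of $(\mathbf x,y)$ is that $\mathbf x$ is almost surely $\kappa$-dense for some $\kappa\in(0,1]$.

**Networks.** A network has $L\ge2$ weight matrices $\mathbf W^1,\dots,\mathbf W^L$ with entries in $[-1,1]$, and may have biases. The normalization means that weight radii are relative to the largest permitted weight.

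The network is *$(\epsilon_1,\dots,\epsilon_L)$-robust* at $(\mathbf x,y)$ if output $y$ is strictly largest for every $\hat{\mathbf x}\in\mathbb B(\mathbf x)$ and all matrices $\hat{\mathbf W}^m$ within $\epsilon_m$ of $\mathbf W^m$ entrywise. As in the theorems of [1], the worst case is taken separately for each example. Define

$$\mathrm{err}_1(f;\epsilon)=\Pr[f\text{ is not }(\epsilon,0,\dots,0)\text{-robust at }(\mathbf x,y)],$$

$$\mathrm{err}_{\rm all}(f;\epsilon)=\Pr[f\text{ is not }(\epsilon,\dots,\epsilon)\text{-robust at }(\mathbf x,y)].$$

**Benchmark.** We compete with all classifiers $\mathbf x\mapsto G(\mathbf W\mathbf x)$, where $\mathbf W\in[-1,1]^{n\times d}$ and $G:\mathbb R^n\to[K]$ is any Borel map. The pair $(\mathbf W,G)$ is *$\epsilon$-robust* at $(\mathbf x,y)$ if $G(\hat{\mathbf W}\hat{\mathbf x})=y$ for all $\hat{\mathbf x}\in\mathbb B(\mathbf x)$ and all $\hat{\mathbf W}$ within $\epsilon$ of $\mathbf W$. Let $\mathrm{OPT}_n(\epsilon)$ be the infimum, over all pairs, of the probability that this fails.

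Every network $f^*$ with at most $n$ first-layer neurons is such a pair, whatever its depth, later widths or activations. Hence

$$\mathrm{OPT}_n(\epsilon)\le\mathrm{err}_1(f^*;\epsilon)\le\mathrm{err}_{\rm all}(f^*;\epsilon).$$

Finally, put $c_K=2-2/K$, so that $c_2=1$, and define

$$\mu_{\mathbf x}(\mathbf v)=\min_{\hat{\mathbf x}\in\mathbb B(\mathbf x)}\langle\mathbf v,\hat{\mathbf x}\rangle=\frac1d\sum_j\min\{v_jl_j,\,v_jr_j\}.$$

The function $\mu_{\mathbf x}$ is concave, positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$.

### 3.2. Case Study: Training against joint input and single-layer perturbation

Suppose an unknown pair $(\mathbf W,G)$ is robust at every example. For each $\mathbf x$, the vectors $\hat{\mathbf W}\hat{\mathbf x}$ that the attacker can reach form a convex set. Examples with different labels have disjoint sets, so a single neuron separates them robustly, however complicated $G$ is.

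Suppose also that the examples come in a few groups, each consisting of examples with one label and nearly the same reachable set. Then one neuron separates two whole groups with different labels, and linear programming finds it. A second layer selects the group that wins all its comparisons.

Three obstacles remain.

1. *The groups depend on the unknown $\mathbf W$.* A random hash with $O(\log n)$ bits, for fixed accuracy, determines the reachable set of most examples. Its buckets serve as the groups.
2. *Some examples are misplaced.* A union bound over the whole sample would require more buckets than examples. We use a loss that charges a misplaced example once, however many comparisons it spoils.
3. *Some labels are wrong.* Groups must then be discarded. We let the same linear program discard them fractionally, and round afterwards.

This gives the following results.

**Theorem 1 (first-layer and input joint perturbation).** *Let $0<\delta\le\epsilon\le1$ and $\eta\in(0,1)$, and put*

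$$M=K\left(\frac{2n}{\eta\kappa\delta}\right)^{C/(\kappa\delta)^2}.$$

*There is a randomized algorithm that uses $\mathrm{poly}(d,M)$ samples and time and outputs a ReLU network $f$ with two hidden layers of width at most $M^2$. For every $\kappa$-dense distribution, with probability at least $0.9$,*

$$\mathrm{err}_1(f;\epsilon-\delta)\le c_K\,\mathrm{OPT}_n(\epsilon)+\eta .$$

*Proof*: See Appendix A.1.

**Theorem 2 (all-layer and input joint perturbation).** *Let $\epsilon\in(0,1]$, $\eta\in(0,1)$ and $\gamma=\kappa\epsilon$. There is a randomized algorithm that uses $\mathrm{poly}(d)\cdot(Kn/(\eta\gamma))^{O(1/\gamma^6)}$ samples and time and outputs a ReLU network $f$ with one hidden layer. For every $\kappa$-dense distribution, with probability at least $0.9$,*

$$\mathrm{err}_{\rm all}(f;\gamma^2/128)\le c_K\,\mathrm{OPT}_n(\epsilon)+\eta .$$

*Proof*: See Appendix A.2.

For fixed $\kappa,\epsilon,\delta$, both running times are polynomial in $d,n,K$ and $1/\eta$. Neither depends on the depth of the benchmark network, and both sides of each inequality use the same input radius $\epsilon_x$.

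### 3.3. A convex loss for non-singular robustness

Set

$$\beta=\frac{\kappa\delta}5,\qquad\sigma=\frac\eta{10},\qquad\Lambda=\frac1{2\sigma\beta},\qquad t=\Big\lceil \frac C{\beta^{2}}\ln\frac{2n}{\eta\beta}\Big\rceil .$$

Represent the box of $\mathbf x$ by the Euclidean unit vector

$$\phi(\mathbf x)=\frac1{\sqrt{2d}}\Big(\mathbf l,\ \mathbf r,\ \sqrt{2d-\|\mathbf l\|_2^2-\|\mathbf r\|_2^2}\Big)\in\mathbb R^{2d+1}.$$

Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_t$, and let $H(\mathbf x)=(\mathrm{sgn}\,\mathbf g_k^\top\phi(\mathbf x))_{k\le t}$. We count Gaussian sampling and the arithmetic inside $H$ at unit cost. All other computations are polynomial in the bit length of the data.

The set of *nodes* is $A=\{\pm1\}^t\times[K]$. The node of an example is $(H(\mathbf x),y)$. Two nodes are *rivals* if their labels differ.

Each node $a$ has a variable $z_a\in[0,1]$, the extent to which it is discarded. Each pair of rivals has a scale $\lambda_{ab}=\lambda_{ba}\in[0,1]$, a weight vector $\mathbf u_{ab}=-\mathbf u_{ba}$ and a threshold $\theta_{ab}=-\theta_{ba}$. The constraints are

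$$\|\mathbf u_{ab}\|_\infty\le\lambda_{ab},\qquad|\theta_{ab}|\le\lambda_{ab},\qquad z_a+z_b+\lambda_{ab}\ge1. \tag{1}$$

An example with node $a$ has loss

$$\ell(\mathbf x,y)=z_a+\Lambda\,\xi(\mathbf x,y),\qquad \xi(\mathbf x,y)=\max_{b\text{ rival of }a}\rho\Big(\theta_{ab}-\beta\lambda_{ab}-\mu_{\mathbf x}(\mathbf u_{ab}-\epsilon\lambda_{ab}\mathbf 1)\Big). \tag{2}$$

Here $\mu_{\mathbf x}$ accounts exactly for the input attack, and the shift $\epsilon\lambda_{ab}\mathbf 1$ for the weight attack. The loss is convex and piecewise linear. Minimizing its sample mean under (1) is a linear program of polynomial size.

## 4. Lower Bounds

**Theorem 3 (limits of non-singular training).**

**(a) Running time.** *There is $c>0$ such that the following holds for every $\epsilon\in(0,c)$ and all large $n$. Let $K=2$, $d=n$, $\kappa=1/4$ and $\epsilon_x=0$. Any learner that reaches unperturbed error at most $0.1$ with probability $0.9$ whenever $\mathrm{OPT}_n(\epsilon)=0$ needs $n^{c/\epsilon^2}$ samples. This remains true if some network with $n$ first-layer neurons is promised to have $\mathrm{err}_{\rm all}(\cdot\,;\epsilon)=0$.*

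**(b) Radius.** *Let $\epsilon=1/(3P)$ for an even $P\ge4$, and let $\nu\in(0,1)$. There are $n$, $d$ and a $\frac18$-dense two-class distribution, with $\epsilon_x=0$, such that $\mathrm{OPT}_n(\epsilon)=0$. On this distribution, every network of any width and depth fails to be $(576\epsilon^2,\nu,0,\dots,0)$-robust with probability at least $(1-\nu)/2$.*

**(c) Error factor.** *Let $K=3$, $\epsilon_x=1/4$, $\epsilon=1/300$ and $\kappa=1/100$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\mathrm{poly}(d,n,1/\eta)$-time learner achieves $\mathrm{err}_1(f;0)\le\mathrm{OPT}_n(\epsilon)+\eta$ with probability $0.9$.*

*Proof*: See Appendix A.3.

With $\delta=\epsilon/2$ and constant $\kappa$, Theorem 1 and part (a) determine the dependence on width as $n^{\Theta(1/\epsilon^2)}$. Theorem 2 and part (b) show that first-layer radius $\epsilon$ guarantees all-layer radius of order exactly $\epsilon^2$ in the worst case. Part (c) shows that $c_3$ cannot be replaced by $1$.

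## 5. Conclusion

If a network is jointly robust at a constant weight radius, a jointly robust network of comparable accuracy can be trained in polynomial time. The weight requirement is what makes this possible.

The result is theoretical: the exponents are large, and the trained network is polynomially wider than the benchmark. We do not claim that the exponent $1/\gamma^6$ or the value of $c_K$ for $K\ge3$ is optimal. Theorem 3(b) uses a benchmark that is robust in its first layer only. Whether the square can be avoided when the benchmark is robust in every layer remains open.

## Appendix A. Proof of Theorems

### A.1. Theorem 1: Single-Layer Training

Before drawing $H$, fix a pair $(\mathbf W,G)$ whose robust error is at most $\mathrm{OPT}_n(\epsilon)+\eta/10$. The algorithm does not know this pair. Let $\mathcal U\subseteq[-1,1]^d$ be the convex hull of the rows of $\mathbf W$ and their negatives. All inputs below are $\kappa$-dense.

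**Lemma 1 (one neuron separates two examples).** *Suppose $(\mathbf W,G)$ is $\epsilon$-robust at $(\mathbf x,y)$ and $(\mathbf x',y')$, with $y\ne y'$. Then there are $\mathbf u\in\mathcal U$ and $\theta\in[-1,1]$ such that*

$$\mu_{\mathbf x}(\mathbf u-\epsilon\mathbf 1)\ge\theta,\qquad\mu_{\mathbf x'}(-\mathbf u-\epsilon\mathbf 1)\ge-\theta .$$

*Proof*: The set of reachable vectors $\hat{\mathbf W}\hat{\mathbf x}$ is

$$Z(\mathbf x)=\{\mathbf W\hat{\mathbf x}+\mathbf e:\ \hat{\mathbf x}\in\mathbb B(\mathbf x),\ \|\mathbf e\|_\infty\le\epsilon\mathbf 1^\top\hat{\mathbf x}\}. \tag{3}$$

One inclusion is Hölder's inequality. For the other, take $\hat{\mathbf W}=\mathbf W+\mathbf e\mathbf 1^\top/(\mathbf 1^\top\hat{\mathbf x})$.

By (3), $Z(\mathbf x)$ and $Z(\mathbf x')$ are polytopes. They are disjoint, since $G$ equals $y$ on one and $y'$ on the other. So there are $\mathbf c$ with $\|\mathbf c\|_1=1$ and $\theta\in\mathbb R$ such that

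$$\min_{\mathbf z\in Z(\mathbf x)}\mathbf c^\top\mathbf z\ \ge\ d\theta\ \ge\ \max_{\mathbf z\in Z(\mathbf x')}\mathbf c^\top\mathbf z .$$

Put $\mathbf u=\mathbf W^\top\mathbf c\in\mathcal U$. The left side is $d\,\mu_{\mathbf x}(\mathbf u-\epsilon\mathbf 1)$ and the right side is $-d\,\mu_{\mathbf x'}(-\mathbf u-\epsilon\mathbf 1)$. Both values of $\mu$ are at most $1$, so $|\theta|\le1$. ∎

We next show that the hash determines all the values $\mu_{\mathbf x}(\mathbf u-\epsilon\mathbf 1)$ at once. For $\mathbf v\in\mathbb R^d$ and $s\in\{\pm1\}^t$, put

$$\psi(\mathbf v)=\sqrt{2/d}\,\big(\rho(\mathbf v),-\rho(-\mathbf v),0\big),\qquad\tilde\phi_s=\sqrt{\frac\pi2}\,\frac1t\sum_ks_k\mathbf g_k .$$

Then $\mu_{\mathbf x}(\mathbf v)=\psi(\mathbf v)^\top\phi(\mathbf x)$. Call $\mathbf x$ *faithful* if

$$\sup_{\mathbf u\in\mathcal U}\big|\psi(\mathbf u-\epsilon\mathbf 1)^\top(\tilde\phi_{H(\mathbf x)}-\phi(\mathbf x))\big|\le\beta/2. \tag{4}$$

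Two faithful inputs with the same hash therefore satisfy

$$|\mu_{\mathbf x}(\mathbf u-\epsilon\mathbf 1)-\mu_{\mathbf x'}(\mathbf u-\epsilon\mathbf 1)|\le\beta\qquad\text{for all }\mathbf u\in\mathcal U. \tag{5}$$

**Lemma 2 (hashing).** *Let $p\in(0,1)$. If $t\ge C\beta^{-2}\ln(2n/p)$, each fixed $\mathbf x$ is faithful with probability at least $1-p$.*

*Proof*: We use two standard facts [25, Ch. 2].

- *Gaussian concentration.* A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $B\zeta$ with probability at most $e^{-\zeta^2/2}$.
- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

Write $\phi=\phi(\mathbf x)$ and $\mathbf g_k=N_k\phi+\mathbf g_k^\perp$ with $\mathbf g_k^\perp\perp\phi$. The hash bits $s_k=\mathrm{sgn}\,N_k$ are independent of the vectors $\mathbf g_k^\perp$. Let $N_0$ be an independent standard normal. Then $\mathbf g=t^{-1/2}\sum_ks_k\mathbf g_k^\perp+N_0\phi$ is a standard Gaussian vector, and

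$$\tilde\phi_{H(\mathbf x)}-\phi=\sqrt{\frac\pi{2t}}\,\big(\mathbf g+(T-N_0)\phi\big),\qquad T=\frac1{\sqrt t}\sum_{k=1}^t\big(|N_k|-\mathbb E|N_k|\big). \tag{6}$$

Let $X_{\mathbf u}=\mathbf g^\top\psi(\mathbf u-\epsilon\mathbf 1)$. We have $\|\psi(\mathbf v)-\psi(\mathbf v')\|_2\le\sqrt{2/d}\,\|\mathbf v-\mathbf v'\|_2$. For a standard Gaussian $\mathbf g'\in\mathbb R^d$, it follows that

$$\mathbb E\sup_{\mathcal U}X_{\mathbf u}\overset{(a)}\le\sqrt{2/d}\;\mathbb E\sup_{\mathcal U}\mathbf g'^\top\mathbf u\overset{(b)}\le2\sqrt{\ln2n}.$$

Here (a) is Sudakov–Fernique. Step (b) holds because $\mathcal U$ is the convex hull of $2n$ vectors of Euclidean norm at most $\sqrt d$.

Also $\|\psi(\mathbf u-\epsilon\mathbf 1)\|_2\le3$ on $\mathcal U$, and $T$ is a 1-Lipschitz function of $(N_1,\dots,N_t)$. Take $\zeta=\sqrt{2\ln(6/p)}$. By concentration and symmetry, with probability at least $1-p$,

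$$\sup_{\mathcal U}|X_{\mathbf u}|\le2\sqrt{\ln2n}+3\zeta,\qquad|T|\le\zeta,\qquad|N_0|\le\zeta .$$

By (6), the supremum in (4) is then at most $\sqrt{\pi/(2t)}\,(2\sqrt{\ln2n}+9\zeta)\le\beta/2$. ∎

The algorithm draws $H$ and an independent sample of size $N=\lceil Cd|A|^2\eta^{-2}\ln(1/\beta)\rceil$. It then minimizes the sample mean of (2) under (1). Let $V$ be the optimal value.

**Step 1: the optimal value is small.** Our choice of $t$ permits $p=\eta/(340(1+3\Lambda))$ in Lemma 2. Each of the following holds with probability at least $0.97$.

- By Markov's inequality, at most a fraction $34p$ of the sample is unfaithful.
- By Hoeffding's inequality, $(\mathbf W,G)$ is non-robust on at most a fraction $\mathrm{OPT}_n(\epsilon)+\eta/5$ of the sample.

Call a node *live* if it contains a faithful sample point at which $(\mathbf W,G)$ is robust, and choose one such point as its representative. Set $z_a=0$ for live nodes and $z_a=1$ otherwise. For each unordered pair of live rivals, set $\lambda_{ab}=1$ and take $(\mathbf u_{ab},\theta_{ab})$ from Lemma 1 applied to their representatives. For all other pairs, set $\lambda_{ab},\mathbf u_{ab},\theta_{ab}$ to zero. This satisfies (1).

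There are three kinds of sample points.

- A faithful point in a live node has loss $0$, by Lemma 1 and (5).
- A faithful point in any other node has loss $1$, and $(\mathbf W,G)$ is not robust at it.
- An unfaithful point has loss at most $1+3\Lambda$, because $\theta_{ab}\le1$ and the value of $\mu_{\mathbf x}$ in (2) is at least $-2$.

Therefore

$$V\le\mathrm{OPT}_n(\epsilon)+\eta/5+34p(1+3\Lambda)=\mathrm{OPT}_n(\epsilon)+0.3\eta. \tag{7}$$

**Step 2: rounding.** Now take an optimal solution, and put $z'_a=z_a+\sigma$. Draw $y^*\in[K]$ and $\tau\in(0,1/2)$ uniformly. *Keep* a node with label $y^*$ if $z'_a<1-\tau$, and keep any other node if $z'_a<\tau$.

At most one of two rivals has label $y^*$. Hence kept rivals satisfy $z'_a+z'_b<1$, and (1) gives $\lambda_{ab}>2\sigma$.

If $z_a'\le1/2$, node $a$ is dropped with probability $(1-1/K)\,2z'_a=c_Kz'_a$. Otherwise it is dropped with probability at most $1-1/K+(2z'_a-1)/K\le c_Kz'_a$. So for some $(y^*,\tau)$, the dropped nodes contain at most a fraction $c_K(\bar z+\sigma)$ of the sample, where $\bar z$ is the sample mean of $z_a$. Only $O(K|A|)$ kept sets can occur, and the algorithm takes the best one.

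For kept rivals, round the entries of $\mathbf u_{ab}/\lambda_{ab}$ and $\theta_{ab}/\lambda_{ab}$ toward zero to multiples of $\beta$. Call the results $\bar{\mathbf u}_{ab}$ and $\bar\theta_{ab}$. They have entries in $[-1,1]$ and are still antisymmetric in $(a,b)$.

Call an example *certified* if its node $a$ is kept and

$$\mu_{\mathbf x}(\bar{\mathbf u}_{ab}-\epsilon\mathbf 1)\ge\bar\theta_{ab}-4\beta\qquad\text{for every kept rival }b. \tag{8}$$

A sample point in a kept node with $\xi\le2\sigma\beta$ is certified, because

$$\mu_{\mathbf x}(\bar{\mathbf u}_{ab}-\epsilon\mathbf 1)\overset{(a)}\ge\frac{\mu_{\mathbf x}(\mathbf u_{ab}-\epsilon\lambda_{ab}\mathbf 1)}{\lambda_{ab}}-\beta\overset{(b)}\ge\frac{\theta_{ab}-\xi}{\lambda_{ab}}-2\beta\overset{(c)}\ge\bar\theta_{ab}-4\beta .$$

Step (a) uses homogeneity and the Lipschitz property of $\mu_{\mathbf x}$. Step (b) is the definition of $\xi$. Step (c) uses $\lambda_{ab}>2\sigma$ and the rounding of the threshold.

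Let $\bar\xi$ be the sample mean of $\xi$. By Markov's inequality, at most a fraction $\Lambda\bar\xi$ of the sample has $\xi>2\sigma\beta$. Since $V=\bar z+\Lambda\bar\xi$ and $1\le c_K\le2$, (7) bounds the uncertified fraction of the sample by

$$c_K(\bar z+\sigma)+\Lambda\bar\xi\le c_K(V+\sigma)\le c_K\mathrm{OPT}_n(\epsilon)+0.8\eta .$$

**Step 3: generalization.** Given $H$, the set of certified examples depends only on the kept set and the rounded parameters. There are at most $2^{|A|}(2/\beta+1)^{(d+1)|A|^2}$ choices of these. By Hoeffding's inequality and a union bound, with probability at least $0.97$ all the corresponding sets have empirical and true probabilities within $\eta/5$.

Thus, with probability at least $0.9$ overall, a fresh example is uncertified with probability at most $c_K\mathrm{OPT}_n(\epsilon)+\eta$.

**Step 4: the network.** Let $a$ range over kept nodes and $b$ over the kept rivals of $a$. Define the two hidden layers and the output by

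$$h_{ab}=\rho(d\bar\theta_{ab}-\bar{\mathbf u}_{ab}^\top\mathbf x),\qquad q_a=\rho\Big(\beta d-\sum_bh_{ab}\Big),\qquad[f(\mathbf x)]_y=\sum_{a\text{ with label }y}q_a .$$

All weights lie in $[-1,1]$, and the widths are at most $|A|^2\le M^2$.

Let $(\mathbf x,y)$ be certified, with node $a$, and let $b$ be a kept rival. Take any $\hat{\mathbf x}\in\mathbb B(\mathbf x)$ and any $\hat{\mathbf u}$ within $\epsilon-\delta$ of $\bar{\mathbf u}_{ab}$. Since $\hat{\mathbf x}\ge0$, density and (8) give

$$\langle\hat{\mathbf u},\hat{\mathbf x}\rangle\ge\langle\bar{\mathbf u}_{ab}-\epsilon\mathbf 1,\hat{\mathbf x}\rangle+\delta\kappa\ge\bar\theta_{ab}+\beta .$$

The neurons $h_{ab}$ and $h_{ba}$ have weight rows $-\bar{\mathbf u}_{ab}$ and $\bar{\mathbf u}_{ab}$. So under every permitted attack, $h_{ab}=0$ and $h_{ba}\ge\beta d$. Hence $q_a=\beta d$, and $q_b=0$ for every kept rival $b$. Output $y$ is positive and all other outputs are zero.

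The network is therefore $(\epsilon-\delta,0,0)$-robust at every certified example. Every step takes $\mathrm{poly}(d,M)$ time. ∎

### A.2. Theorem 2: All-Layer Training

**Lemma 3 (depth collapse).** *Let $(\mathbf W,G)$ have $n$ rows, and let $\gamma=\kappa\epsilon\le1$. There is a one-hidden-layer ReLU network of width $(2n)^{O(1/\gamma^4)}$ that is $(\gamma^2/32,\,1/2)$-robust at every $\kappa$-dense example at which $(\mathbf W,G)$ is $\epsilon$-robust. This holds even if the hidden biases also move by up to $d\gamma^2/32$. Given access to $G$, the network can be built in time $\mathrm{poly}(d,K)\cdot(2n)^{O(1/\gamma^4)}$.*

*Proof*: Put $\alpha=\gamma^2/16$ and $k=\lceil2/\gamma^2\rceil+1$. Let $\Omega$ be the set of words of length at most $k$ whose letters are rows of $\mathbf W$ or their negatives. Let $\Pi$ clip coordinates to $[0,1]$. Give each word $\omega$ a *prototype* by the recursion

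$$\mathbf v_\emptyset=\mathbf 0,\qquad\mathbf v_{\omega\mathbf w}=\Pi(\mathbf v_\omega+\gamma\mathbf w).$$

Its *label* is $G(\mathbf W\mathbf v_\omega)$, and its *score* is

$$s_\omega(\hat{\mathbf x})=\langle\mathbf v_\omega,\hat{\mathbf x}\rangle-\tfrac12|\mathbf v_\omega|^2-4\alpha\,\mathrm{len}(\omega)=\tfrac12|\hat{\mathbf x}|^2-\tfrac12|\hat{\mathbf x}-\mathbf v_\omega|^2-4\alpha\,\mathrm{len}(\omega).$$

Fix a $\kappa$-dense example $(\mathbf x,y)$ at which $(\mathbf W,G)$ is robust, and fix $\hat{\mathbf x}\in\mathbb B(\mathbf x)$. Let $S=\max_\omega s_\omega(\hat{\mathbf x})$. The empty word has score $0$, so $S\in[0,1/2]$. We claim that

$$s_\omega(\hat{\mathbf x})\le S-4\alpha\qquad\text{whenever the label of }\omega\text{ is not }y. \tag{9}$$

If $\omega$ has length $k$, its score is at most $1/2-4\alpha k\le-4\alpha$, and (9) holds.

Otherwise, note that $\mathbf W\mathbf v_\omega\notin Z(\mathbf x)$. By (3) and density, some letter $\mathbf w$ satisfies $\langle\mathbf w,\hat{\mathbf x}-\mathbf v_\omega\rangle>\gamma$. Clipping does not increase the distance to $\hat{\mathbf x}$, and $|\mathbf w|\le1$. So

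$$|\hat{\mathbf x}-\mathbf v_{\omega\mathbf w}|^2\le|\hat{\mathbf x}-\mathbf v_\omega-\gamma\mathbf w|^2\le|\hat{\mathbf x}-\mathbf v_\omega|^2-\gamma^2 .$$

Hence $S\ge s_{\omega\mathbf w}\ge s_\omega+\gamma^2/2-4\alpha=s_\omega+4\alpha$, which proves (9). In particular, every word of score $S$ has label $y$.

It remains to select the top score robustly. Let $J=\lfloor1/(2\alpha)\rfloor$ and $R=\lceil4|\Omega|/\alpha\rceil$. For every $\omega$ and every level $j\in\{0,\dots,J\}$, include $R^j$ copies of the neuron

$$\hat{\mathbf x}\mapsto\rho\big(d\,[s_\omega(\hat{\mathbf x})-(j-2)\alpha]\big).$$

Its weight row is $\mathbf v_\omega\in[0,1]^d$. Connect it with weight $+1$ to the output for the label of $\omega$, and with weight $-1$ to all other outputs. The width is at most $2|\Omega|R^J=(2n)^{O(1/\gamma^4)}$.

The permitted attack moves each hidden preactivation by at most $\alpha d$. Under such an attack, let $m_+$ be the total activation of the neurons with label $y$, and let $m_-$ be that of the others. Put $j^*=\lfloor S/\alpha\rfloor\le J$.

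Each level-$j^*$ copy of a top-scoring word has activation at least $\alpha d$. Thus $m_+\ge\alpha dR^{j^*}$.

By (9), a wrongly labelled neuron at level $j$ has preactivation at most $d(S-(j+1)\alpha)$. This is negative for $j\ge j^*$, and it is always at most $d/2$. Thus

$$m_-\le|\Omega|\,\frac d2\sum_{j<j^*}R^j\le|\Omega|\,d\,R^{j^*-1}\le\frac{m_+}4 .$$

Now perturb the output weights by at most $1/2$. Output $y$ is at least $m_+/2-3m_-/2>0$. Every other output is at most $-m_+/2+3m_-/2<0$. ∎

To prove Theorem 2, run Theorem 1 with $\delta=\epsilon/2$. Its output is a pair $(\mathbf W,G)$ with at most $M^2$ rows, where $G$ is computable in polynomial time and $M=K(4n/(\eta\gamma))^{O(1/\gamma^2)}$. Apply Lemma 3 to this pair with radius $\epsilon/2$. The resulting network has width $M^{O(1/\gamma^4)}$. It is $(\gamma^2/128,1/2)$-robust at every $\kappa$-dense example at which the first network is $(\epsilon/2,0,0)$-robust. ∎

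### A.3. Theorem 3: Lower Bounds

**(a)** Let $k$ be the largest odd integer at most $(32\epsilon)^{-2}$. Draw $\mathbf W\in\{\pm1\}^{n\times n}$ uniformly, with rows $\mathbf w_i$. For each $k$-set $S\subseteq[n]$, let $[\mathbf x_S]_j=1$ if $\sum_{i\in S}W_{ij}>0$, and $[\mathbf x_S]_j=0$ otherwise.

The mean of $W_{ij}[\mathbf x_S]_j$ is $0$ for $i\notin S$. For $i\in S$ it is

$$\chi=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{4\sqrt k}\ge8\epsilon .$$

The columns are independent, and there are at most $n^k$ sets $S$. By Hoeffding's inequality and a union bound, for large $n$ some $\mathbf W$ satisfies

$$\langle\mathbf 1,\mathbf x_S\rangle\ge\tfrac14,\qquad\big|\langle\mathbf w_i,\mathbf x_S\rangle-\chi\,\mathbb 1(i\in S)\big|\le\chi/8\qquad\text{for all }S,i.$$

Use the first-layer neurons $h_i=\rho(\mathbf w_i^\top\mathbf x-\chi d/2)$. On input $\mathbf x_S$, under any attack of radius $\epsilon$, we have $h_i\in[\chi d/4,\,3\chi d/4]$ for $i\in S$ and $h_i=0$ otherwise.

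Greedily choose a family $\mathcal F$ of $k$-sets with pairwise intersections at most $k/10$. Each choice excludes $O_k(n^{0.9k})$ sets, so $|\mathcal F|\ge2n^{k/20}$ for large $n$. For each $S'\in\mathcal F$, add a second-layer neuron with weights $+1$ on $S'$ and $-1$ elsewhere.

On input $\mathbf x_S$ with $S\in\mathcal F$, neuron $S$ has preactivation at least $(1-\epsilon)\|\mathbf h\|_1>0$. Any other $S'$ carries at most a fraction $0.3/(0.3+0.9)=1/4$ of $\|\mathbf h\|_1$. Its preactivation is therefore at most $(\epsilon-1/2)\|\mathbf h\|_1<0$. So output weights $\pm1$ realize every labelling of $\{\mathbf x_S:S\in\mathcal F\}$ with $\mathrm{err}_{\rm all}(\cdot\,;\epsilon)=0$.

Take the uniform distribution on these points, with a uniformly random labelling. A learner with at most $|\mathcal F|/2$ samples has expected error at least $1/4$. A successful learner has expected error at most $0.19$. Hence more than $n^{k/20}$ samples are needed, and $k=\Omega(1/\epsilon^2)$.

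**(b)** Let $d=2D$, with $D$ chosen below. For $\mathbf a\in\mathbb Z_P^D$, let the $j$-th coordinate pair of $\mathbf x(\mathbf a)$ be

$$\Big(\tfrac12+\tfrac12\cos\tfrac{2\pi a_j}P,\ \ \tfrac12+\tfrac12\sin\tfrac{2\pi a_j}P\Big).$$

The two classes are equally likely. In class 1, $\mathbf a$ is uniform with all entries even. In class 2, it is uniform with all entries odd. Every input has mean intensity at least $(2-\sqrt2)/4>1/8$.

Points of different classes differ in each coordinate pair by at least $\sin(\pi/P)\ge2/P$ in Euclidean norm. Their $\ell_1$ distance is thus at least $d/P=3\epsilon d$. Let the rows of $\mathbf W$ be all $n=2^d$ sign vectors, so that $\|\mathbf W(\mathbf x-\mathbf x')\|_\infty=\|\mathbf x-\mathbf x'\|_1$. An attack moves $\mathbf W\mathbf x$ by at most $\epsilon d$. The two classes therefore have disjoint reachable sets, and $\mathrm{OPT}_n(\epsilon)=0$.

Couple the classes by $\mathbf x=\mathbf x(\mathbf a)$ and $\mathbf x'=\mathbf x(\mathbf a+\mathbf s)$, where $\mathbf a$ is drawn from class 1 and $\mathbf s\in\{\pm1\}^D$ is uniform. Given either point, $\mathbf s$ is still uniform. In the $j$-th pair, the step from that point to the other has two components. The tangential one has size $\frac12\sin(2\pi/P)\le\pi/P$ and a random sign. The radial one has size $\frac12(1-\cos(2\pi/P))\le\pi^2/P^2$.

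Fix $\mathbf w\in[-1,1]^d$. The radial components contribute at most $\sqrt2\pi^2D/P^2\le7d/P^2$ to $|\mathbf w^\top(\mathbf x-\mathbf x')|$. Applying Hoeffding's inequality to the tangential components gives, conditionally on either point,

$$\Pr\big[\,|\mathbf w^\top(\mathbf x-\mathbf x')|>8d/P^2\,\big]\le q:=2e^{-D/(\pi^2P^2)}. \tag{10}$$

Choose $D$ so that $2\sqrt q\le\nu$.

Take any network. Let $\mathbf h$ and $\mathbf h'$ be its first-layer activations at $\mathbf x$ and $\mathbf x'$. Let $I$ be the set of first-layer neurons whose rows satisfy the event in (10). Then

$$\mathbb E\big[\|\mathbf h_I\|_1\mid\mathbf x\big]\le q\|\mathbf h\|_1,\qquad\mathbb E\big[\|\mathbf h'_I\|_1\mid\mathbf x'\big]\le q\|\mathbf h'\|_1 .$$

By Markov's inequality, with probability at least $1-\nu$ we have both $\|\mathbf h_I\|_1\le\sqrt q\,\|\mathbf h\|_1$ and $\|\mathbf h'_I\|_1\le\sqrt q\,\|\mathbf h'\|_1$. Fix such a pair. By symmetry, assume $\|\mathbf h\|_1\ge\|\mathbf h'\|_1$.

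At $\mathbf x'$, a first-layer attack of radius $576\epsilon^2=64/P^2$ can shift each preactivation by any amount up to $8d/P^2$. So it can produce an activation vector $\hat{\mathbf h}$ that equals $\mathbf h$ outside $I$ and $\mathbf h'$ on $I$. Then

$$\|\mathbf W^2(\hat{\mathbf h}-\mathbf h)\|_\infty\le\|\hat{\mathbf h}-\mathbf h\|_1\le\nu\|\mathbf h\|_1 .$$

Hence at $\mathbf x$, a second-layer attack of radius $\nu$ can turn $\mathbf W^2\mathbf h$ into $\mathbf W^2\hat{\mathbf h}$. The two attacked computations have the same output, so the network is non-robust at one of the two points at least. Averaging over the coupling gives error at least $(1-\nu)/2$.

**(c)** Minimum vertex cover is NP-hard on graphs of maximum degree 3 [26]. Subdividing every edge twice raises the optimum by the number of edges and gives an explicit proper 3-colouring. So consider a 3-coloured graph of maximum degree 3, with $m\ge5$ vertices and minimum cover size $\mathrm{vc}$.

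Draw $d=\lceil C\ln m\rceil$ independent uniform vertex subsets $S_j$. Define

$$[\mathbf x_v]_j=\begin{cases}0&\text{if }v\in S_j,\\ 1/2&\text{if }v\notin S_j\text{ and }v\text{ has a neighbour in }S_j,\\ 1&\text{otherwise.}\end{cases}$$

The distribution picks a uniform vertex $v$ and labels $\mathbf x_v$ by its colour.

For distinct non-adjacent $u,v$, each coordinate has $([\mathbf x_u]_j,[\mathbf x_v]_j)=(0,1)$ with probability at least $1/32$. With probability at least $0.99$, every such ordered pair has at least $d/64$ of these coordinates. Every vertex has a non-neighbour, so every input is then $3/256$-dense.

For each such pair, let $\mathbf W$ have a row that is the indicator of these coordinates. Pad $\mathbf W$ to $n=m^2$ rows. This row separates $\mathbb B(\mathbf x_u)$ from $\mathbb B(\mathbf x_v)$ by at least $d/128>2\epsilon d$. So the vertices of any independent set have pairwise disjoint reachable sets, and $\mathrm{OPT}_n(\epsilon)\le\mathrm{vc}/m$.

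For an edge $uv$, we have $\|\mathbf x_u-\mathbf x_v\|_\infty\le1/2$, so the midpoint lies in both boxes. Given a network $f$, evaluate it at each such midpoint and select an endpoint whose colour is not the strictly largest output. The selected vertices form a cover, and $f$ is non-robust at each of them. The cover therefore has size at most $m\cdot\mathrm{err}_1(f;0)$.

With $\eta=1/(2m)$, the assumed learner would find a minimum vertex cover in randomized polynomial time. ∎
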